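# Exact Worst-Case Background Tolerance for Transmission Tomography

Claude

*Autonomous unpublished manuscript*

Abstract— **Background events can make the Poisson negative log-likelihood of transmission tomography nonconvex. We ask how much background a given scanner can tolerate. Consider the nonnegative images for which background is at most a fraction κ of every predicted count. The tolerance is the largest κ such that, for every blank scan, background and set of counts, no local minimizer among these images is beaten by another of them. We determine it for every nonnegative system matrix without zero rows or columns. It is zero unless the pointwise minimum of two feasible sinograms is always feasible. In that case it equals the largest ratio of the smallest to the largest entry of a feasible sinogram. The tolerance is zero as soon as one view covers the image and separates two pixels that share another ray. It is one for onion-peeling Abel inversion with tangent rays, where every stationary point of the unpenalized objective is a global minimizer. Adding a standard convex roughness penalty reduces the tolerance to zero for every system of rank at least two. Under a condition on ray lengths, such a penalty can create a false minimum even with noiseless data.**

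Keywords— **Maximum likelihood, Local minima, Image reconstruction, Abel inversion**

## I. Introduction

Attenuation maps are often reconstructed by applying a descent method to a Poisson negative log-likelihood. Without background events this function is convex, and globally convergent algorithms are available [2], [3]. Scatter and random coincidences destroy the convexity. Erdoğan and Fessler [1] designed paraboloidal surrogate algorithms that remain monotonic in this case. Their experiments always reached the same limit, and they left open whether the transmission likelihood has multiple local minima.

Later theory has mostly changed the objective or the system. Fridovich-Keil *et al.* [4] and Charisopoulos and Willett [5] proved recovery guarantees for least-squares and $\ell_1$ losses with Gaussian measurement vectors. Lou *et al.* [6] treat nonnegative system matrices, but replace the likelihood by a monotone variational inequality. Gu and Dogandžić [7] give sufficient conditions for convexity of a polychromatic likelihood. In the negative direction, Auer *et al.* [8] constructed many local minima for a single neuron with a mismatched loss, and Chen and Pananjady [9] proved that a polychromatic recovery problem is NP-hard. Both constructions choose their own measurement vectors, so neither says what happens on a given scanner.

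In this paper we fix the scanner and ask how large the background may be before a false minimum becomes possible. The answer is an exact formula. A lattice property of the feasible sinograms decides whether any background is tolerated, and a linear program gives the amount. In particular, the question in [1] has an affirmative answer for ordinary multi-view geometries, with integer counts and arbitrarily small background fractions. There are also useful geometries in which false minima never occur without a penalty, although the objective is nonconvex.

Several ingredients are classical. Polyhedra with least elements, and those closed under pointwise minima, were studied by Cottle and Veinott [10] and by Bodirsky and Mamino [11]. Our change of variables comes from finite potential theory, where one divides by an excessive function and then applies a concave map [12]. The link between unique best approximations and convexity is the theme of the Bunt–Motzkin theorem and its Bregman versions [13]. To our knowledge, the tolerance formula and the results on penalties are new.

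We first define the problem, then explain the formula and apply it to several scanners. The appendices contain the proofs.

## II. The Problem

We use the model of [1], with independent measurements

$$y_i\sim \text{Poisson}\{b_ie^{-[A\mu]_i}+r_i\},\qquad i=1,\dots,N. \tag{1}$$

The attenuation map $\mu\in\mathbb R^p$ is nonnegative. The system matrix $A=\{a_{ij}\}$ is nonnegative and has no zero row or column. Ray $i$ *meets* pixel $j$ if $a_{ij}>0$. We write $l=A\mu$ for the sinogram, $\mathbf 1$ for a vector of ones, $e_k$ for a unit vector, and a prime for transposition.

By *data* we mean real numbers $b_i>0$, $r_i\ge0$ and $y_i\ge0$. Up to a constant, the negative log-likelihood is

$$F(\mu)=\sum_{i=1}^N h_i([A\mu]_i),\qquad h_i(l)=b_ie^{-l}+r_i-y_i\log(b_ie^{-l}+r_i), \tag{2}$$

and the penalized objective is

$$\Phi(\mu)=F(\mu)+\beta R(\mu),\qquad \beta\ge0. \tag{3}$$

We assume that the roughness penalty satisfies:

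- (R1) $R$ is convex and nonnegative on $\mathbb R^p$, is unchanged by adding a constant image, and vanishes exactly on constant images.
- (R2) $R(\mu)\le C\|\mu\|^2$ for some $C$.

These conditions hold for quadratic, Huber and the other edge-preserving neighbor penalties allowed in [1], provided the neighborhood graph is connected.

The *background fraction* of ray $i$ is the share of its predicted count that is background:

$$f_i(l)=\frac{r_i}{b_ie^{-l}+r_i}\in[0,1). \tag{4}$$

It is nondecreasing in $l$. For $0<\kappa\le1$, let $\Omega_\kappa$ be the set of images $\mu\ge0$ with $f_i([A\mu]_i)\le\kappa$ for all $i$. Thus $\Omega_1$ is the whole nonnegative orthant.

Local minimizers are always taken relative to the whole orthant. Every local minimizer $\hat\mu$ of $F$ is *stationary*, meaning that $\nabla F(\hat\mu)'(\mu-\hat\mu)\ge0$ for all $\mu\ge0$.

An objective has a *false minimum at level $\kappa$* if it has a local minimizer in $\Omega_\kappa$ and takes a strictly smaller value elsewhere in $\Omega_\kappa$. We say that $A$ *tolerates* $\kappa$ if there are no data for which $F$ has a false minimum at level $\kappa$. Our goal is to find all such $\kappa$.

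## III. Background Tolerance

Let $K=\{A\mu:\mu\ge0\}$ be the cone of feasible sinograms. We call $K$ *min-closed* if the pointwise minimum of any two of its elements belongs to $K$. Define

$$\kappa^*(A)=\begin{cases}\displaystyle\max_{l\in K,\ l\ne0}\ \frac{\min_i l_i}{\max_i l_i}, & K\text{ is min-closed},\\[2ex] 0,&\text{otherwise.}\end{cases} \tag{5}$$

Our main result, proved in Theorems 1 and 2, is that

$$A\text{ tolerates }\kappa\in(0,1]\quad\Longleftrightarrow\quad \kappa\le\kappa^*(A).$$

### A. Min-Closed Scanners

Lemma 1 shows that $K$ is min-closed exactly when it is defined by finitely many inequalities of the form

$$l_i\ge\sum_{k\ne i}c_kl_k,\qquad c_k\ge0. \tag{6}$$

For nonsingular $A$, this says that each row of $A^{-1}$ has exactly one positive entry.

If $K$ is min-closed, the set $\{l\in K:l\ge\mathbf 1\}$ has a least element $w$. Indeed, take a minimizer $w$ of $\sum_i l_i$ on this set. Its pointwise minimum with any other element lies in the set, so that minimum must be $w$. Scaling shows that $\min_i w_i=1$. Every sinogram with smallest entry one dominates $w$, so

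$$\kappa^*(A)=1/\max_i w_i. \tag{7}$$

### B. Convexity After a Change of Variables

Suppose $K$ is min-closed and put $t_i=e^{-l_i/w_i}$. The feasible set remains convex in these variables (Lemma 2).

To see what happens to the objective, drop the index $i$ and write $u=be^{-l}$. Since $\dot f=f(1-f)$, we have $\dot h=y(1-f)-u$ and $\ddot h=u-yf(1-f)$. Therefore

$$\ddot h+\alpha\dot h=(1-\alpha)u+y(1-f)(\alpha-f). \tag{8}$$

For $\alpha>0$, the left side has the sign of the second derivative of $h$ with respect to $e^{-\alpha l}$. The right side is nonnegative whenever $f\le\alpha\le1$, whatever the count $y$. Taking $\alpha=1/w_i$ on ray $i$ makes the problem convex on $\Omega_{\kappa^*}$.

When $\kappa^*=1$, every stationary point of $F$ is thus a global minimizer. Fixed points of the surrogate algorithm are stationary [1, Section III-D], so for $\beta=0$ they are then maximum likelihood estimates. Corollary 1 extends the statement about stationary points to blurred or overlapping beams, as modeled in [14].

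### C. Sharpness

Above $\kappa^*$, background on a single ray suffices to produce a false minimum. We choose background-free data on the other rays and minimize their contribution with $l_1$ held fixed. The resulting function of $l_1$ can be made to approximate a decaying exponential of rate $\kappa^*$, or a decreasing line when $\kappa^*=0$. By (8), ray 1 can overcome this much curvature once its background fraction exceeds $\kappa^*$. The construction survives perturbation, so all backgrounds can be made positive and all counts integral.

### D. Roughness Penalties

One might expect a convex penalty to raise the tolerance. Theorem 3 shows the opposite. If $A$ has rank at least two, then for every $\beta>0$, every penalty satisfying (R1) and (R2), and every $\kappa\in(0,1]$, the objective $\Phi$ has a false minimum at level $\kappa$ for an open set of data.

The reason is that an increasing convex function of polynomial growth is nearly linear, relative to its slope, on some distant interval. The penalty therefore supplies the decreasing line needed in Section III-C.

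## IV. Results

*Multi-view scanners.* Suppose that a set $V$ of rays, such as one view, meets every pixel. Suppose also that two pixels share a ray but share no ray of $V$. The pointwise minimum of their columns is nonzero and vanishes on $V$. It cannot be feasible, because only the zero image has a sinogram that vanishes on $V$. Hence $\kappa^*=0$.

This applies already to the row and column sums of a $2\times2$ image. It also applies to the geometry of [1], taking one centered view aligned with the grid, since the 540 mm detector covers the 537.6 mm image. For these scanners Theorem 2 gives integer counts with at least two local minima of different values.

*Axisymmetric objects.* Divide the object into shells with radii $\rho_0>\rho_1>\dots>\rho_p\ge0$, and let ray $i$ pass at distance $\rho_i$ from the center. With $s_i=\rho_0^2-\rho_i^2$, the matrix of chord lengths is lower triangular, with

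$$a_{ij}=\int_{s_{j-1}}^{s_j}\frac{ds}{\sqrt{s_i-s}},\qquad 1\le j\le i\le p. \tag{9}$$

Lemma 6 shows that $\kappa^*=1$ for every choice of radii. Nonnegative maximum likelihood Abel inversion with this matrix has no false minima, for any background and any known nonnegative blur.

The ray positions matter. A common version of onion peeling centers the shells on the rays [15]. For radii $5/2,3/2,1/2,0$ and rays at distances $2,1,0$,

$$A=\begin{bmatrix}3&0&0\\ \sqrt{21}-\sqrt5&\sqrt5&0\\ 2&2&1\end{bmatrix}.$$

The last row of $A^{-1}$ is $\big(\tfrac23(\sqrt{21/5}-2),\,-2/\sqrt5,\,1\big)$. It has two positive entries, so $\kappa^*=0$.

*Two energies.* Let $\kappa^*(A_0)=1$, and measure a single material at two energies whose attenuation coefficients have ratio $\gamma\ge1$. The feasible sinograms are the pairs $(l,\gamma l)$ with $l$ feasible for $A_0$. They are min-closed, and (5) gives $\kappa^*=1/\gamma$. Thus every tolerance in $[0,1]$ occurs.

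*Noiseless data.* The data in Theorems 2 and 3 are designed, and their blank scans may be very uneven. Theorem 4 instead allows any prescribed positive $b$ and $r$, and uses the exact mean counts of a dense object with an open crack. Then $F$ has no false minimum. However, for each sufficiently small $\beta>0$ and a sufficiently dense object, $\Phi$ has a nearly constant false minimum, in which the crack is erased.

The geometric requirement is that some ray lies within the crack, and that all such rays are more than twice as long as the shortest ray. On a square grid, take the crack to be the pixels met by a central horizontal ray. Rays within it are at least one side long. A $45^\circ$ ray tangent to the inscribed circle has length $\sqrt2-1<1/2$ times the side, so the requirement holds whenever such a ray is measured.

## V. Conclusion

The worst-case background tolerance of a transmission scanner is given by (5). Ordinary multi-view scanners tolerate no background, while tangent onion peeling tolerates any amount. For systems of rank at least two, a standard roughness penalty removes whatever tolerance there was.

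These results do not contradict the experiments in [1], because they do not say how often false minima arise in clinical scans. They show that a guarantee of global optimality for multi-view or penalized reconstruction must use more about the data than a bound on the background fraction. We have not classified the scanners that avoid false minima when $b$ and $r$ are prescribed and only the counts vary.

## VI. Appendix A

This appendix proves that $A$ tolerates every $\kappa\le\kappa^*$. For a set $I$ of rays, let $A_I$ be the corresponding rows of $A$, and let $K_I=\{A_I\mu:\mu\ge0\}$.

An *exchange* consists of a set $I$ containing two distinct rays, renumbered 1 and 2, vectors $v,l^0\in\mathbb R^I$, and a number $\delta>0$, such that:

- (X1) $v_1=1$, $v_2>0$, $v'l^0=0$, and $v'l\ge0$ for all $l\in K_I$;
- (X2) $l^0+x(e_1-e_2/v_2)\in K_I$ for $|x|\le\delta$.

The equivalence of (E1) and (E2) below is essentially known [10], [11]. We include a proof because we also need (E3).

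*Lemma 1:* These three conditions on $K$ are equivalent:

- (E1) $K$ is min-closed.
- (E2) $K$ is the solution set of finitely many inequalities of the form (6).
- (E3) There is no exchange.

*Proof:* Each inequality (6) is preserved by pointwise minima, so (E2) implies (E1).

If (E1) holds, every $K_I$ is min-closed. Given an exchange, the minimum of the points in (X2) with $x=0$ and $x=\delta$ is $l^0-\delta e_2/v_2$. This point violates (X1). Hence (E1) implies (E3).

Assume (E3), and let $I$ contain one row from each class of proportional rows. Suppose these rows are dependent, and take a minimal dependent subset $J$. It has at least three elements, and the range of $A_J$ is a hyperplane $v^\perp$, where $v$ has no zero entry. One of $\pm v$ has two positive entries. The point $l^0=A_J\mathbf 1$ is interior to $K_J$ relative to this hyperplane. After scaling $v$ we obtain an exchange, a contradiction.

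So $K_I$ is a full-dimensional polyhedral cone, defined by its facet inequalities $v'l\ge0$. Each such $v$ has a positive entry, because $A_I\mathbf 1$ is strictly positive. If it had two, a point in the relative interior of the facet would give an exchange. Hence every facet inequality has the form (6). Each ray outside $I$ is determined by an equation $l_k=\gamma l_i$ with $i\in I$ and $\gamma>0$, which is a pair of inequalities (6). This proves (E2). ■

*Lemma 2:* If $K$ is min-closed and $w\in K$ is strictly positive, then $T_w=\{(e^{-l_i/w_i})_{i=1}^N:l\in K\}$ is convex.

*Proof:* In the variables $t_i=e^{-l_i/w_i}>0$, inequality (6) reads

$$t_i\le\prod_{k\ne i}t_k^{\pi_k},\qquad \pi_k=c_kw_k/w_i .$$

Since $w$ satisfies (6), $\sum_k\pi_k\le1$. The right side is a weighted geometric mean of the $t_k$ and the constant 1, so it is concave. Thus $T_w$ is an intersection of convex sets. ■

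*Lemma 3:* Let $0<\alpha\le1$. As a function of $t=e^{-\alpha l}$, the term $h_i$ is convex on the interval where $f_i\le\alpha$. It is strictly convex there if $y_i>0$.

*Proof:* The second derivative in $t$ is $(\ddot h_i+\alpha\dot h_i)/(\alpha t)^2$. Both terms on the right of (8) are nonnegative. The first is positive if $\alpha<1$. The second is positive if $\alpha=1$ and $y_i>0$. ■

*Theorem 1:* Let $0<\kappa\le\kappa^*(A)$. For all data, every stationary point of $F$ in $\Omega_\kappa$ minimizes $F$ over $\Omega_\kappa$. If all counts are positive, all these points have the same sinogram.

*Proof:* Take $w$ as in (7), so that $\kappa\le1/w_i\le1$ for all $i$. Let $\hat\mu,\mu\in\Omega_\kappa$, with $\hat\mu$ stationary. Join their images in $T_w$ by a straight segment. By Lemma 2, this gives a smooth curve $l(\theta)\in K$, $0\le\theta\le1$, from $A\hat\mu$ to $A\mu$.

Each coordinate stays between its end values, so all background fractions stay at most $\kappa$. By Lemma 3, $\varphi(\theta)=\sum_i h_i(l_i(\theta))$ is convex. Since $l(\theta)$ is feasible, stationarity gives

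$$\sum_i\dot h_i(l_i(0))\,\big(l_i(\theta)-l_i(0)\big)\ge0 .$$

Dividing by $\theta$ and letting $\theta\downarrow0$ gives $\dot\varphi(0)\ge0$. Hence $F(\mu)=\varphi(1)\ge\varphi(0)=F(\hat\mu)$. If all counts are positive and the sinograms differ, $\varphi$ is strictly convex and the inequality is strict. ■

## VII. Appendix B

This appendix constructs false minima. Multiplying $(b,r,y)$ by $\lambda>0$ multiplies $h$ by $\lambda$, up to an additive constant, and leaves $f$ unchanged. Changing $b$ translates both $h$ and $f$. We may therefore scale and translate terms of the form (2), ignoring additive constants.

Put

$$g_\alpha(x)=\frac{e^{-\alpha x}-1}{\alpha}\quad(\alpha>0),\qquad g_0(x)=-x,\qquad \chi(x)=e^{-x}+x-1.$$

The function $\chi$ is nonnegative, vanishes only at zero, and tends to infinity in both directions. We also use the fact that finite convex functions converging pointwise to a finite limit on an open interval converge uniformly on its compact subsets [16, Theorem 10.8].

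*Lemma 4:* Let $0\le\alpha<\kappa\le1$ and $\delta>0$. There are $\xi\in(0,\delta)$ and a term $h$ of the form (2), with $y>r>0$ and $f(\xi)<\kappa$, such that $G=h+g_\alpha$ satisfies

$$G(\xi)<\min_{[-\xi,0]}G<\min\{G(-\xi),G(0)\}. \tag{10}$$

*Proof:* Choose $f_0\in(\alpha,\kappa)$. Let $h^0$ have the parameters

$$b=1-f_0,\qquad r=f_0,\qquad y=\frac{1-\alpha}{f_0-\alpha}>1,$$

so that $f(0)=f_0$. Choose $\xi\in(0,\delta)$ such that $\alpha<f<\kappa$ on $[-\xi,\xi]$.

Let $E(x)=e^{\alpha x}\dot h^0(x)$. Then $E(0)=(1-f_0)(y-1)>0$. Substituting $u=r(1-f)/f$ in (8) gives

$$\dot E(x)=e^{\alpha x}\,\frac{1-f}{f}\,\big[(1-\alpha)f_0-yf(f-\alpha)\big].$$

The bracket is strictly decreasing on $[-\xi,\xi]$ and vanishes at zero. Thus $E(x)<E(0)$ for $0<|x|\le\xi$.

Set $h=(1+\epsilon)h^0/E(0)$. Then

$$\dot G(x)=e^{-\alpha x}\left[(1+\epsilon)\frac{E(x)}{E(0)}-1\right].$$

For $\epsilon=0$, $G$ is strictly decreasing on $[-\xi,\xi]$, so $G(\xi)<\min_{[-\xi,0]}G<G(-\xi)$. These inequalities persist for small $\epsilon>0$. For such $\epsilon$ we have $\dot G(0)=\epsilon>0$, which gives the remaining inequality in (10). ■

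For fixed $\beta\ge0$, call a function *admissible* if it has the form

$$H(\mu)=\sum_{k\ge2}\big(b_ke^{-l_k}+y_kl_k\big)+\beta R(\mu)+\text{const},\qquad b_k,y_k>0 .$$

This is the objective without ray 1 when the other rays have no background. Its *profile* is

$$P(\ell)=\min\{H(\mu):\mu\ge0,\ l_1=\ell\}.$$

Every pixel is met by a ray, so $H\to\infty$ as $\|\mu\|\to\infty$ in the orthant with $l_1$ bounded. Hence the minimum is attained for every $\ell\ge0$. The profile is convex because $H$ is convex.

*Lemma 5:* Let $0\le\alpha<\kappa\le1$ and $\delta>0$. Suppose there are admissible functions $H_n$, with profiles $P_n$, and numbers $\ell_n\ge\delta$ and $\lambda_n>0$, such that

$$P_n(\ell_n+x)/\lambda_n\to g_\alpha(x)\qquad\text{for }|x|<\delta .$$

Then $\Phi$ has a false minimum at level $\kappa$ for a nonempty open set of data with $y_i>r_i>0$ for all $i$.

*Proof:* Take $h$ and $\xi$ from Lemma 4. The convergence is uniform on $[-\xi,\xi]$. We can therefore fix $n$ such that (10) holds with $h(x)+P_n(\ell_n+x)/\lambda_n$ in place of $G(x)$. Give ray 1 the term $\lambda_nh(l_1-\ell_n)$, and take the other terms from $H_n$.

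Let

$$U=\{\mu\ge0:\ \ell_n-\xi\le l_1\le\ell_n,\ \|\mu\|\le M\},$$

and let $\tilde\mu$ attain $P_n(\ell_n+\xi)$. For large $M$, inequality (10) and the growth of $H_n$ give

$$\Phi(\tilde\mu)<\min_U\Phi<\min_{\partial U}\Phi, \tag{11}$$

where the boundary is relative to the orthant. A minimizer over $U$ is therefore a local minimizer over the orthant, and $\tilde\mu$ is better. All background fractions on $U\cup\{\tilde\mu\}$ are strictly below $\kappa$.

These are strict inequalities on compact sets, so they survive small changes in the data. In particular, we may make $r_2,\dots,r_N$ positive while keeping $y_i>r_i$. ■

*Theorem 2:* Let $\kappa^*(A)<\kappa\le1$. For a nonempty open set of positive data, $F$ has a false minimum at level $\kappa$ and also attains its global minimum. There are such data with integer counts.

*Proof:* We verify the hypothesis of Lemma 5 with $\beta=0$, $\alpha=\kappa^*$ and $\lambda_n=1$.

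*Case 1: $K$ is not min-closed.* Lemma 1 gives an exchange, and (X2) implies $l_1^0\ge\delta$. Take $\ell_n=l_1^0$ and the admissible functions

$$H_n=v_2(l_2-l_2^0)+n\sum_{k\in I\setminus\{1,2\}}\chi(l_k-l_k^0)+\frac1n\sum_{k\ge2}\chi(l_k).$$

Evaluating at a fixed image given by (X2) yields $P_n(l_1^0+x)\le-x+O(1/n)$. Conversely, when $l_1=l_1^0+x$, condition (X1) gives

$$H_n\ge-x+\sum_{k\in I\setminus\{1,2\}}\ \inf_z\,[n\chi(z)-v_kz].$$

For $n>v_k$, the infimum equals $-v_k-(n-v_k)\log(1-v_k/n)$, which tends to zero. Hence $P_n(l_1^0+x)\to g_0(x)$.

*Case 2: $K$ is min-closed.* Here $0<\alpha<1$. By (7), we may number the rays so that $w_1=1/\alpha$. Since $w$ is least, the linear program

$$\min\{[A\mu]_1:\ A\mu\ge\mathbf 1,\ \mu\ge0\}$$

has value $w_1$. Duality gives $c\ge0$ with $\sum_kc_k=1/\alpha$ and $c'l\le l_1$ on $K$. From $w_1\ge c'w\ge\sum_kc_k=w_1$, we see that $w_k=1$ whenever $c_k>0$. In particular $c_1=0$.

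Take $\ell_n=\delta=1$ and

$$H_n=\sum_{k\ge2}c_k\big(e^{\alpha-l_k}-1\big)+\frac1n\sum_{k\ge2}\chi(l_k).$$

When $l_1=1+x$, Jensen's inequality gives

$$\sum_k\alpha c_ke^{\alpha-l_k}\ge e^{\alpha-\alpha c'l}\ge e^{-\alpha x}.$$

Equality holds at the feasible sinogram $l=\alpha(1+x)w$. Hence $P_n(1+x)\to g_\alpha(x)$.

In both cases Lemma 5 applies. Since $y_i>r_i$, each $\dot h_i(l)$ is positive for large $l$. Thus for some $M$ we have $\partial F/\partial\mu_j>0$ whenever $\mu\ge0$ and $\mu_j\ge M$. The global minimum is therefore attained in $[0,M]^p$. Finally, choose data in the open set with rational counts, and multiply $(b,r,y)$ by a common denominator. ■

*Corollary 1:* These four conditions on $A$ are equivalent:

- (U1) For all data, every local minimizer of $F$ is global.
- (U2) $K$ is min-closed and contains $\mathbf 1$.
- (U3) The set of radiographs $\{e^{-A\mu}:\mu\ge0\}$, with the exponential taken entrywise, is convex.
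- (U4) For every nonnegative matrix $B$ without zero rows, and all $r,y\ge0$, every stationary point of the Poisson negative log-likelihood with mean $Be^{-A\mu}+r$ is a global minimizer.

*Proof:* Condition (U2) says that $\kappa^*=1$, so (U1) implies (U2) by Theorem 2. Lemma 2 with $w=\mathbf 1$ gives (U3). The objective in (U4) is convex in $t=e^{-A\mu}$, so under (U3) the segment argument of Theorem 1 proves (U4). Taking $B$ diagonal gives (U1). ■

*Theorem 3:* Let $A$ have rank at least two, let $R$ satisfy (R1) and (R2), and let $\beta>0$. For every $\kappa\in(0,1]$, the objective $\Phi$ has a false minimum at level $\kappa$ for a nonempty open set of positive data.

*Proof:* Number the rays so that the first two rows $a_1,a_2$ are independent, and put $d=A\mathbf 1$. On $\mathbf 1^\perp$, the convex function $R$ is positive away from zero, so it tends to infinity. Since $d_1>0$, any subset of $\mathbb R^p$ on which both $R$ and $a_1\mu$ are bounded is bounded.

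No constant image satisfies $a_1\nu=-1$ and $a_2\nu=0$. It follows that

$$C_0=\min\{\beta R(\nu):\ \nu\in\mathbb R^p,\ a_1\nu=-1,\ a_2\nu=0\}>0 .$$

Fix a minimizer $\nu$. For an integer $m\ge2$, let $s=m\|\nu\|_\infty$ and define

$$\phi_m(z)=\min\{\beta R(\mu):\ \mu\ge0,\ l_1=sd_1-z,\ l_2=sd_2\},\qquad 0\le z\le m .$$

The image $s\mathbf 1+z\nu$ is feasible. The function $\phi_m$ is convex, and (R1) and (R2) give

$$\phi_m(0)=0,\qquad \phi_m(1)\ge C_0,\qquad \phi_m(m)\le C_1m^2,$$

with $C_1$ independent of $m$. The increments $D_j=\phi_m(j)-\phi_m(j-1)$ thus satisfy $C_0\le D_1\le\dots\le D_m\le C_1m^2$. Hence some $j\in\{1,\dots,m-1\}$ has

$$D_{j+1}/D_j\le(C_1m^2/C_0)^{1/(m-1)}=1+\eta_m,\qquad \eta_m\to0 .$$

The function $q(z)=[\phi_m(j+z)-\phi_m(j)]/D_j-z$ is convex on $[-1,1]$, with $q(-1)=q(0)=0$ and $q(1)\le\eta_m$. Convexity gives $q\le\eta_m$ and $q(z)\ge-q(-z)\ge-\eta_m$. Therefore

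$$\left|\frac{\phi_m(j-x)-\phi_m(j)}{D_j}-g_0(x)\right|\le\eta_m,\qquad |x|\le1. \tag{12}$$

It remains to impose $l_2=sd_2$ through the data. Put $\ell_m=sd_1-j$. Feasibility at $z=m$ gives $sd_1\ge m$, so $\ell_m\ge1$. Consider the admissible functions

$$H_{m,n}=\beta R(\mu)-\phi_m(j)+n\chi(l_2-sd_2)+\frac1n\sum_{k\ge2}\chi(l_k).$$

For fixed $m$ and $|x|<1$, their profiles at $\ell_m+x$ tend to $\phi_m(j-x)-\phi_m(j)$ as $n\to\infty$. For the upper bound, evaluate at a minimizer defining $\phi_m(j-x)$. For the lower bound, note that the profile minimizers have fixed $l_1$ and bounded $R$, so they form a bounded sequence. Also $n\chi(l_2-sd_2)$ is bounded, so every limit point has $l_2=sd_2$ and is feasible for $\phi_m(j-x)$.

This convergence is uniform for $|x|\le1/2$. Choose $n=n(m)$ so that the error there is at most $D_j/m$. By (12), Lemma 5 applies to $H_{m,n(m)}$ with $\alpha=0$, $\delta=1/2$ and $\lambda_m=D_j$. ■

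The counts in Theorem 3 are real. They can be made integral by choosing them rational and then multiplying the data and $\beta$ by a common factor.

## VIII. Appendix C

This appendix proves the two remaining claims of Section IV. The sign pattern in the next lemma goes back to Kaluza [17] for equally spaced $s_i$. Nonuniform versions are known in the numerical analysis of Volterra equations [18].

*Lemma 6:* For the matrix (9), $A^{-1}$ has positive diagonal entries and nonpositive off-diagonal entries, and $A^{-1}\mathbf 1\ge0$. Consequently $\kappa^*(A)=1$.

*Proof:* For $j\le i<p$, the ratio $\eta_{ij}=a_{i+1,j}/a_{ij}$ is a weighted average of $\sqrt{(s_i-s)/(s_{i+1}-s)}$ over $[s_{j-1},s_j]$. This function is decreasing and less than one, so $1\ge\eta_{i1}\ge\dots\ge\eta_{ii}$.

If $Az=\mathbf 1$, then $z_1>0$. Subtracting consecutive equations gives

$$a_{i+1,i+1}z_{i+1}=\sum_{j\le i}(1-\eta_{ij})a_{ij}z_j ,$$

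so $z\ge0$ by induction.

If $Az=e_k$, then $z_j=0$ for $j<k$, $z_k>0$, and $z_{k+1}<0$ when $k<p$. For $k<i<p$, subtracting $\eta_{ik}$ times equation $i$ from equation $i+1$ gives

$$a_{i+1,i+1}z_{i+1}=\sum_{j=k+1}^{i}(\eta_{ik}-\eta_{ij})a_{ij}z_j .$$

By induction, $z_j\le0$ for all $j>k$. Thus $K=\{l:A^{-1}l\ge0\}$ satisfies (E2) and contains $\mathbf 1$. ■

For the last result, let $d=A\mathbf 1$ be the vector of ray lengths, with smallest entry $d_{\min}$. For a set $J$ of pixels, let $\mu^s$ equal zero on $J$ and $s$ elsewhere. Let $Z$ be the set of rays that meet only pixels of $J$.

*Theorem 4:* Fix any $b_i,r_i>0$ and a penalty satisfying (R1). Suppose that $Z$ is nonempty and that $d_i>2d_{\min}$ for all $i\in Z$. Let $y_i=b_ie^{-[A\mu^s]_i}+r_i$. Then:

- (N1) For every $s\ge0$, each stationary point of $F$ is a global minimizer.
- (N2) There is $\beta_0>0$ with the following property. For every $\beta\in(0,\beta_0)$ and $\epsilon>0$, and all sufficiently large $s$, $\Phi$ has a nonglobal local minimizer within distance $\epsilon$ of a constant image.

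*Proof:* Write $A\mu^s=sq$. Then $0\le q_i\le d_i$, and $q_i=0$ exactly when $i\in Z$. The derivative $\dot h_i(l)$ has the sign of $l-sq_i$. Hence $\nabla F(\mu)'(\mu^s-\mu)<0$ unless $A\mu=sq$, which proves (N1). This is the same monotonicity of the mean that underlies [6].

For (N2), subtract from each $h_i$ its limit at infinity. With $u_i=b_ie^{-l_i}$, this leaves

$$h_i=\big[u_i-r_i\log(1+u_i/r_i)\big]-b_ie^{-sq_i}\log(1+u_i/r_i). \tag{13}$$

For $0\le u_i\le b_i$, the bracket lies between two positive multiples of $u_i^2$. Thus, for $\mu\ge0$,

$$F(\mu)\ge C_2\sum_ie^{-2l_i}-C_3\sum_ie^{-l_i-sq_i}, \tag{14}$$

with positive constants independent of $s$.

We first find a good image. Let $D=\sum_{i\in Z}[(b_i+r_i)\log(1+b_i/r_i)-b_i]>0$. By (13), for all $s,\sigma\ge0$,

$$F(\mu^\sigma)\le-D+C_4\sum_{i\notin Z}e^{-2\sigma q_i}.$$

Fix $\sigma$ so that the last term is at most $D/3$. Choose $\beta_0>0$ with $\beta_0R(\mu^\sigma)\le D/3$. Then $\Phi(\mu^\sigma)\le-D/3$ for all $s$ and all $\beta<\beta_0$.

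We next find a worse local minimizer. By the length assumption, we can choose $\theta\in(0,1)$ so small that

$$\theta d_i+q_i>2\theta d_{\min}\qquad\text{for all }i. \tag{15}$$

Consider the tube

$$W=\{z\mathbf 1+\nu:\ z\ge\theta s,\ \nu\perp\mathbf 1,\ \|\nu\|\le\epsilon\},$$

which lies in the open orthant for large $s$. On $W$ we have $l_i=zd_i+O(1)$. Hence (14) gives $F\ge-o(1)$ uniformly on $W$ as $s\to\infty$.

On the side $\|\nu\|=\epsilon$, the term $\beta R$ is bounded below by a positive constant, so $\Phi>0$ there for large $s$. On the base $z=\theta s$, inequality (15) shows that the positive term of the shortest ray dominates all negative terms in (14). So $\Phi>0$ there too.

Fix such an $s$. At $s\mathbf 1\in W$ the penalty vanishes and $l_i\ge sq_i$. Each $h_i$ increases strictly to zero beyond $sq_i$, so $\Phi(s\mathbf 1)<0$. Also $F\to0$ uniformly in $\nu$ as $z\to\infty$. Therefore $\Phi$ attains a negative minimum over $W$ at an interior point. This point is a local minimizer within distance $\epsilon$ of a constant image. Its value is at least $-o(1)$, which exceeds $-D/3$ for large $s$, so it is not global. ■

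Cutting $W$ off at a large value of $z$ gives a compact set satisfying (11), so this false minimum survives small changes in $y$. Now multiply $b$, $r$ and $\beta$ by an exposure factor $\tau$, and draw the counts from (1). Up to a constant, $\Phi/\tau$ is the original objective with counts $y/\tau$, which converge in probability to their means. The false minimum is therefore present with probability tending to one as $\tau\to\infty$.
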